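\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sfd}{\mathsf d}
\newcommand{\mm}{\mathfrak m}
\newcommand{\tO}{\widetilde O}

\title{Dimension-Free Minimax Exponents for the Test Error and Other Functionals
of the Drift Based on Independent Diffusion Paths}
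\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate integral functionals of the drift of a $d$-dimensional diffusion from $N$ independent paths observed at high frequency. The leading example is the test error of a trained neural network. The drift is $\beta$-H\"older with $\beta\ge1$ and has no other structure. The initial law is unknown, and so is the diffusion coefficient, which is Lipschitz and uniformly elliptic. We show that, in every dimension, a polynomial functional of degree $p$ can be estimated with error $N^{-\beta/(2\beta+2-2/p)+\epsilon}$ for any $\epsilon>0$, and that this exponent is minimax optimal when $d\ge 2p(\beta+1)$. Every smooth integral functional can be estimated with error $N^{-\beta/(2\beta+2)}$. In Gaussian white noise the exponent tends to zero as $d$ grows, already for $p=2$. For a Lipschitz drift, the test error of any bounded estimator can therefore be certified to within $N^{-1/3+\epsilon}$. The proof reweights a single path so that it supplies nearly independent replicas of a local experiment, although the dynamics are unknown.
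\end{abstract}

\section{Introduction}

This paper is about what can be learned on the drift of a diffusion when the dimension is too high for the drift itself to be learned. Let $X$ be the $\RR^d$-valued solution of
\begin{equation}\label{eq:sde}
\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd B_t ,
\end{equation}
where $B$ is a standard $d$-dimensional Brownian motion, and $b$, $\sigma$ and the law of $X_0$ are unknown. The data are $N$ independent copies of $X$, recorded at the times $t_m=m\Delta$, with $\Delta=T/M$. For a known integrand $F$, the target is
\begin{equation}\label{eq:J}
\cJ_F=\frac1M\sum_{m=0}^{M-1}\EE\big[F\big(X_{t_m},b(X_{t_m})\big)\big].
\end{equation}

The question comes from \citet{ZLH}. They bound the test error of a network $\hat f$ trained to estimate $f_0=b^i\one_{[0,1]^d}$. Given $\hat f$, this error is
\begin{equation}\label{eq:risk}
\cR(\hat f,f_0)=\cJ_F\qquad\text{for}\quad F(x,y)=\one_{[0,1]^d}(x)\big(\hat f(x)-y_i\big)^2 .
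\end{equation}
Their rate does not depend on $d$, provided that $f_0$ is compositional and that training nearly reaches a global minimum. A user can verify neither condition, and the empirical test error in their experiments is computed from the true $f_0$. A validation loss ranks networks, but it differs from \eqref{eq:risk} by an unknown constant. We ask whether \eqref{eq:risk} itself can be measured from data, at a dimension-free rate and with no structural assumption.

\subsection{Literature Review}

Drift estimation from independent paths was developed by \citet{CGC} and \citet{DDM}; see \citet{Huang} for multidimensional minimax bounds. Over a H\"older ball the squared error is of order $N^{-2\beta/(2\beta+d)}$. Following \citet{SH}, the dependence on $d$ has been removed under compositional assumptions by \citet{OK}, \citet{ZLH} and \citet{NO}. Uncertainty about the drift has been studied through Bernstein--von Mises theorems in low dimension \citep{NR} and tests in supremum norm \citep{BRo}.

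For densities and for signals in white noise, the minimax rate for a quadratic functional is $N^{-4\beta/(4\beta+d)}\vee N^{-1/2}$ \citep{BR,DN,BM}. See \citet{KP} for cubic functionals, and \citet{RV} for the link with honest confidence balls. This rate suffers from the curse of dimensionality. Since ergodic diffusions with smooth enough drift are asymptotically equivalent to Gaussian shift experiments \citep{DR}, one might expect the same rate for \eqref{eq:J}. In regression with a known, fixed noise variance, the risk can be read off the residuals. That device fails here, because the noise in a normalized increment has an unknown variance of order $1/\Delta$.

We borrow several ideas. Regeneration of Markov chains goes back to \citet{Num} and \citet{AN}, and \citet{BC} approximate it using an estimated transition density. Evaluating a Taylor polynomial on independent replicas is the principle behind higher-order influence functions \citep{RLTV} and the estimators of \citet{KL}. Multiscale expansions of nonquadratic functionals are used by \citet{KP}, and priors with matching moments by \citet{LNS}.

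\subsection{Contribution and Organization of This Paper}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, in all sufficiently high dimensions, the minimax exponent for a functional of degree $p$ is
\begin{equation}\label{eq:alpha}
\alpha_p=\frac{\beta}{2\beta+2-2/p}.
\end{equation}
The upper bound holds in every dimension. For a Lipschitz drift and $p=2,3,4,\dots$, the exponents are $\frac13,\frac3{10},\frac27,\dots$, with limit $\frac14$.

Estimating a power of $b(x)$ requires several independent measurements near $x$. In high dimension different paths do not come close to each other, so the measurements must come from one path. Consecutive increments will not do: for $\sigma=I$ and smooth $b$, their normalized scalar product has a mean close to $|b|^2+\operatorname{div}b$. A pilot estimator reduces biases of this kind only by a factor $N^{-c/d}$.

The new ingredient is a \emph{reset}. This is a signed weight on a short piece of path under which the process forgets its position, up to an error $N^{-3}$, at a cost that is only polylogarithmic. A reset involves unknown coefficients. They are estimated later along the same path, using resets at a coarser scale, and so on up to a scale at which different paths do meet.

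Section~\ref{sec:main} states the results and Section~\ref{sec:proof} proves the upper bound. Appendix~\ref{app} contains the proofs of two standard lemmas and of the lower bound.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm or Lebesgue measure, and $|\cdot|_\infty$ for the largest modulus of an entry of an array. The symbol $\|\cdot\|$ denotes the supremum norm of a function, the total variation norm of a measure, or an operator norm between spaces of bounded functions. The semigroup of \eqref{eq:sde} is $P_t$, and $u\otimes\pi$ is the kernel $\varphi\mapsto u\,\pi(\varphi)$. For a ball $\BB$, the concentric ball with $r$ times its radius is $r\BB$.

Constants $c,C>0$ do not depend on $N$, on $\Delta$ or on the unknown parameters, and $N$ is taken large. With $L=\lceil\log N\rceil$, both $x\preceq y$ and $x=\tO(y)$ mean $|x|\le L^Cy$. A quantity is \emph{negligible} if it is $O(e^{-cL^2})$.

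\section{Mathematical Setting and Main Result}\label{sec:main}

\subsection{Class of Functionals}

An integrand $F:\RR^d\times\RR^d\to\RR$ is called \emph{smooth} if it is measurable, vanishes for $x\notin[0,1]^d$, and is $C^\infty$ in $y$, with each derivative $D_y^kF$, $k\ge0$, bounded on bounded sets. It has \emph{degree at most $p$} if it is also a polynomial of degree at most $p$ in $y$. No regularity in $x$ is required, so \eqref{eq:risk} has degree two for every bounded measurable $\hat f$.

\subsection{Assumptions and Main Result}

Fix $\beta\ge1$, $K\ge1$ and $T'>T>0$, and put $a=\sigma\sigma^\top$.

\begin{assumption}\label{as:model}
The functions $b$ and $\sigma$ are $K$-Lipschitz, $|b(0)|\le K$, $\EE|X_0|^2\le K$ and $K^{-1}I\le a\le KI$. On $[-1,2]^d$, each component of $b$ has $\beta$-H\"older norm at most $K$ (for $\beta=1$, this is the Lipschitz norm).
\end{assumption}

\begin{assumption}\label{as:obs}
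The paths are observed at all times $t_m\le T'$, and $\Delta\le1/N$.
\end{assumption}

Suprema below run over all $b$, $\sigma$ and initial laws that satisfy Assumption~\ref{as:model}.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:obs} hold, and let $d\ge1$, $p\ge2$ and $\epsilon>0$. If $F$ has degree at most $p$, there is an estimator $\widehat\cJ$ with
\[
\sup\EE\big|\widehat\cJ-\cJ_F\big|\le CN^{-\alpha_p+\epsilon}.
\]
If $F$ is any smooth integrand, there is an estimator with $\sup\EE|\widehat\cJ-\cJ_F|\le CN^{-\beta/(2\beta+2)}$. The constants depend only on $d,\beta,K,T,T',p,\epsilon$ and the bounds on the $D_y^kF$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $p\ge2$ and $d\ge2p(\beta+1)$. Let $F$ be smooth, and suppose that $D_y^pF$ is continuous and nonzero at some point $(x_*,y_*)\in(0,1)^d\times\RR^d$. If $K$ is large enough, then
\[
\inf_{\widehat\cJ}\ \sup\EE\big|\widehat\cJ-\cJ_F\big|\ge cN^{-\alpha_p}.
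\]
This holds even if $\sigma=I$, the initial law is a known Gaussian law, and the paths are observed continuously on $[0,T']$.
\end{thm}

For $F=\one_{[0,1]^d}(x)\varphi(y_1)$ with $\varphi$ smooth and not a polynomial, Theorem~\ref{thm:lower} applies to every $p$ once $d$ is large. Hence $\beta/(2\beta+2)$ is the best exponent that is valid in all dimensions for such a functional.

\begin{cor}\label{cor}
Let Assumption~\ref{as:obs} hold and let $\epsilon>0$. Let $\hat f$ be any estimator that is supported in $[0,1]^d$, bounded by $K$ and independent of the $N$ paths. There is a statistic $\widehat\cR$ such that, conditionally on $\hat f$,
\[
\sup\PP\Big(\big|\widehat\cR-\cR(\hat f,f_0)\big|>N^{-\frac{\beta}{2\beta+1}+\epsilon}\Big)\le CN^{-\epsilon/2}.
\]
For $d\ge4\beta+4$ and $K$ large, the exponent $\beta/(2\beta+1)$ cannot be increased for any fixed $\hat f$.
\end{cor}

\begin{rem}
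The corollary gives an upper confidence bound on the test error that is valid whether or not the drift is compositional and training has succeeded. When the network does attain the rate $\phi_N\log^3N$ of \citet{ZLH}, this bound is $O_\PP(\phi_N\log^3N+N^{-\beta/(2\beta+1)+\epsilon})$.
\end{rem}

\begin{rem}
Compared with \citet{ZLH}, we require $a$ to be bounded and elliptic, and the paths to be followed for an arbitrarily short time beyond $T$. Only the exponents are dimension-free. The constants are very large, and the estimator is not proposed for practical use. We do not know whether the factor $N^\epsilon$ can be removed, and we claim no optimality for $d<2p(\beta+1)$.
\end{rem}

\section{Proof of the Main Result}\label{sec:proof}

After some preliminaries, the proof has three steps. We construct resets and show how to calibrate them (Lemmas~\ref{lem:reset} and~\ref{lem:exp}). We then use them to estimate nonlinear functions of local means almost without bias (Proposition~\ref{prop:rep}). Finally, we apply this to a multiscale expansion of $F(x,b(x))$.

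\subsection{Preliminaries}

The next two lemmas are proved in Appendix~\ref{app}. Fix a grid time $t_\circ\in[T/3,T/2]$.

\begin{lem}\label{lem:basic}
For $x\in[-1,2]^d$ and $t,r\in(0,1]$,
\[
\|P_t(x,\cdot)-\mathcal N(x,ta(x))\|\le Ct^{1/4},\qquad
\PP_x\Big(\sup_{t'\le t}|X_{t'}-x|\ge r\Big)\le Ce^{-cr^2/t}.
\]
The density of $X_{t_\circ}$ is at least $c$ on $[-1,2]^d$. The transition densities are at most $Ct^{-d/2}$ for $t\le T'$.
\end{lem}

\begin{lem}\label{lem:pilot}
From half of the paths one can construct $\hat b$ and $\hat a$, with $K^{-1}I\le\hat a\le KI$, such that $|\hat b-b|+|\hat a-a|\le CN^{-1/(d+5)}$ on $[-1,2]^d$, outside an event of negligible probability.
\end{lem}

We condition on these paths and assume that this bound holds. The exceptional event does not matter, because $|\cJ_F|\le C$ and the final estimator can be clipped.

\paragraph{Scales.}
Let $\gamma\in(0,\frac1{d+5}]$ be a small constant, chosen at the end. Put
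\[
\eta=N^{-\gamma},\qquad n=\lceil4/\gamma\rceil,\qquad \Lambda=\lfloor\eta^{-1/(2dn)}\rfloor .
\]
Then $\eta^n\le N^{-4}$, $\Lambda^{dn}\le\eta^{-1/2}$ and $\Lambda^d\le\eta^{-1/4}$. For $1\le j\le J$ let
\[
s_j=\Delta\lceil1/(N\Delta)\rceil\Lambda^{2(J-j)},\qquad h_j=L\sqrt{s_j},
\]
where $J$ is the largest integer for which $h_1\le\eta^2$. Set $h_0=1$. The number of levels satisfies $J\le C$. The times $s_j$ and $h_j^2$ are multiples of $\Delta$, we have $s_J\in[1/N,2/N]$, and $\Lambda\le h_{j-1}/h_j\le\eta^{-3}$ for $j\ge1$.

Points $c_1,\dots,c_\ell$, with $\ell\le J$, form a \emph{chain} if $c_1\in[-\frac12,\frac32]^d$ and $|c_{j+1}-c_j|\le h_j/8$. We fix a chain until Section~\ref{sec:final}. The balls $\BB_j$ with centre $c_j$ and radius $h_j$ satisfy $\BB_{j+1}\subset\frac14\BB_j$.

\paragraph{Weights.}
A \emph{weight of duration $t$} is a bounded function $\mathsf w$ of $(X_0,X_\Delta,\dots,X_t)$ that is known to the statistician. Its kernel, which is unknown, is $\varphi\mapsto\EE_x[\mathsf w\,\varphi(X_t)]$. By the Markov property, multiplying weights on consecutive time intervals composes their kernels. We therefore specify weights by formulas for their kernels. In these formulas $P_t$ stands for the weight $1$ of duration $t$, and a function stands for a weight of duration zero.

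The \emph{reference model} is Brownian motion with covariance $\hat a(c_1)$. Its transition density is $q_t(y-x)$. Objects computed in this model carry a superscript $0$ and are known. Lemmas~\ref{lem:basic} and~\ref{lem:pilot} give
\begin{equation}\label{eq:tv}
\|P_t(x,\cdot)-P^0_t(x,\cdot)\|\le C\eta\qquad(x\in\BB_1,\ t\le Ch_1^2).
\end{equation}

\subsection{Resets and Their Calibration}

Fix a level $j\ge1$ and drop it from the notation. Partition $\BB$ into finitely many cells of diameter at most $\eta\sqrt s$. Choose a point $z$ in each cell, write $[x]$ for the point chosen in the cell of $x$, and let $k_z(y)=|\BB|\,q_s(y-z)\le CL^d$. Define
\begin{align*}
R(x,\dd y)&=\frac{\one_\BB(x)\one_\BB(y)}{|\BB|\,q_{h^2}(y-x)}P_{h^2}(x,\dd y),& W&=R^n,\\
S(x,\dd y)&=k_{[x]}(y)\,W(x,\dd y),& P&=\one_\BB P_s\one_\BB .
\end{align*}
The weights of $R$, $W$ and $P$ are bounded by $C$, and that of $S$ by $CL^d$. Expand
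\[
\sum_{i=0}^{n-1}(P-S)^i=\sum_w K_w ,
\]
where $w$ runs over the words of length less than $n$ in the letters $P$ and $-S$, and $K_w$ is the product of the letters. The word $w$ has duration $t_w<n^2h^2$. For a complex array $\theta=(\theta_{w,z})$, write $\theta_w(x)=\theta_{w,[x]}\one_\BB(x)$. The \emph{reset with coefficients $\theta$} is
\begin{equation}\label{eq:reset}
A(\theta)=\sum_wK_w\,\theta_w\,V_w,\qquad V_w=W\,P_{n^2h^2-t_w}\,W\,\one_{\frac14\BB}.
\end{equation}
Its weight is linear in $\theta$ and is $\tO(|\theta|_\infty)$. All its terms have the same duration $(n^2+2n)h^2$. They also share the last factor $W\one_{\frac14\BB}$, which we call the \emph{closing block}.

\begin{lem}\label{lem:reset}
There are a function $u$ and a probability $\pi$, both supported in $\BB$, such that
\[
\|W-u\otimes\pi\|\le CN^{-4},\qquad\|u-\one_\BB\|+\|\pi-\mathrm{Unif}(\BB)\|\le C\eta .
\]
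Replacing $W$ by $u\otimes\pi$ in the closing block turns $A(\theta)$ into a kernel $g_\theta\otimes\nu$, where $\nu=\pi(\,\cdot\mid\frac14\BB)$ does not depend on $\theta$. Put
\[
\kappa_w=\pi(\tfrac14\BB)\,\pi(P_{n^2h^2-t_w}u),\qquad\theta^*_{w,z}=\pi(k_z)/\kappa_w .
\]
Then $c\le\kappa_w\le2$ and
\begin{equation}\label{eq:g}
\|g_\theta\|\preceq|\theta|_\infty,\qquad\|g_\theta-g^0_\theta\|\preceq\eta|\theta|_\infty,\qquad
\sup_{\frac12\BB}|g_\theta-1|\preceq|\theta-\theta^*|_\infty+N^{-3}.
\end{equation}
The same statements hold in the reference model.
\end{lem}

\begin{proof}
The kernel $R^0=\one_\BB\otimes\mathrm{Unif}(\BB)$ is a projection of rank one, and $\|R-R^0\|\le C\eta$ by \eqref{eq:tv}. Let $\Pi$ be the Riesz projection of $R$ for the circle with centre $1$ and radius $\frac12$. The resolvent identity gives $\|\Pi-R^0\|\le C\eta$. Hence $\Pi$ has rank one, $R\Pi=\lambda\Pi$ with $\lambda=1+O(\eta)$ real, and $\|R(I-\Pi)\|\le C\eta$. It follows that $\|R^i-\lambda^i\Pi\|\le(C\eta)^i$ for all $i\ge1$. In particular $\Pi=\lim_i\lambda^{-i}R^i$ is a nonnegative kernel, and we take $u\otimes\pi=\lambda^n\Pi$.

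The bounds on $\kappa_w$ are clear in the reference model and carry over by \eqref{eq:tv}. The function
\[
g_\theta=\pi(\tfrac14\BB)\sum_wK_w\,\theta_w\,WP_{n^2h^2-t_w}u
\]
involves a bounded number of transitions, all starting in $\BB$. This gives the first two bounds in \eqref{eq:g}.

By linearity, it suffices to prove the third bound for $\theta=\theta^*$. Both $\pi(\frac14\BB)\,\theta_w^*\,WP_{n^2h^2-t_w}u$ and $S1$ are within $\tO(N^{-4})$ of the function $x\mapsto u(x)\pi(k_{[x]})$. Put $E=P-S$, so that $S1=(1-E1)-(1-P1)$. Then
\[
g_{\theta^*}+\tO(N^{-4})=\sum_{i<n}E^iS1=1-E^n1-\sum_{i<n}E^i(1-P1).
\]
On $\BB\times\BB$, the kernels $S^0$ and $P^0$ have densities $q_s(y-[x])$ and $q_s(y-x)$, so $\|S^0-P^0\|\le C\eta$. With \eqref{eq:tv} this gives $\|E\|\preceq\eta$, hence $\|E^n1\|\preceq N^{-4}$. Finally, since $h=L\sqrt s$, the function $1-P1$ is negligible on $\frac34\BB$, and $P$ and $S$ give negligible mass to jumps longer than $h/(4n)$. The last sum is therefore negligible on $\frac12\BB$.
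\end{proof}

Thus $A(\theta^*)$ sends every point of $\frac12\BB$ to the same law $\nu$, with total weight one. The array $\theta^*$ is unknown, but its entries are ratios of means that can be measured one level higher.

\paragraph{Experiments.}
We restore the level index. Let $\nu_0$ be any probability on $\BB_1$. For $0\le j\le\ell$ we define a vector $D_j$ of weights. For $j\ge1$ its duration is $s_j$, and shorter weights are extended by the weight $1$. It has two kinds of coordinates.
\begin{itemize}
\item If $j<\ell$, the \emph{calibration coordinates} are the nonnegative weights $\lambda_jWk_z$ and $\lambda_jV_w$, built at level $j+1$ and indexed by $z$ and $w$. Here $\lambda_0=1$ and $\lambda_j=|\frac14\BB_j|/|\BB_{j+1}|$ for $j\ge1$.
\item If $j\ge1$, let $\phi_j(x)$ be the vector of monomials of degree less than $\beta$ in $(x-c_j)/h_j$, multiplied by $\one_{\BB_j}(x)$. The \emph{regression coordinates} are the entries of
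\[
G=\frac{\Delta}{s_j}\sum_{t_m<s_j}\phi_j(X_0)\phi_j(X_{t_m})^\top,\qquad
v=\frac1{h_j}\phi_j(X_0)(X_{s_j}-X_0)^\top\one_{\BB_j}(X_{s_j}).
\]
\end{itemize}
We have $|D_j|_\infty\preceq\Lambda^d$. Let $o_j^*=\EE_{\nu_j}D_j$, and let $o_j^0$ be its value in the reference model. Since $W^0=R^0$, the vector $o_0^0$ does not depend on $\nu_0$.

Let $\cO_j$ be the open complex $|\cdot|_\infty$-ball with centre $o_j^0$ and radius $r_j=L^{-C_0(J+1-j)}$, where $C_0$ is a large constant. For $o\in\cO_j$, with coordinates $o_z,o_w,o_G,o_v$, put
\[
\Theta_{j+1}(o)=(o_z/o_w)_{w,z},\qquad \sfb_j(x;o)=\frac{h_j}{s_j}\big(o_G^{-1}o_v\big)^\top\phi_j(x).
\]
If an experiment is followed by a reset with wrong coefficients $\theta$, its law is tilted. For $j\ge1$ we therefore define
\[
\chi_j(\theta)=\EE_{\nu_j}\big[g_{j,\theta}(X_{s_j})\big],\qquad
\Gamma_j(\theta)=\chi_j(\theta)^{-1}\,\EE_{\nu_j}\big[D_j\,g_{j,\theta}(X_{s_j})\big].
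\]

\begin{lem}\label{lem:exp}
If $C_0$ is large enough, the following hold at every level where the objects are defined.
\begin{enumerate}
\item[(i)] $|o_j^*-o_j^0|_\infty\preceq\eta^{3/4}$ and $|\Theta_{j+1}(o_j^*)-\theta^*_{j+1}|_\infty\preceq N^{-3}$. The maps $\Theta_{j+1}$ and $h_j\sfb_j(x;\cdot)$ are holomorphic on $\cO_j$, with suprema and Lipschitz constants $\tO(1)$.
\item[(ii)] Uniformly in $\theta\in\Theta_j(\cO_{j-1})$, we have $g_{j,\theta}=1+o(1)$ on $\frac12\BB_j$, $\chi_j(\theta)=1+o(1)$, and
\[
|\Gamma_j^0(\theta)-o_j^0|_\infty\le r_j/2,\qquad|\Gamma_j(\theta)-\Gamma_j^0(\theta)|_\infty\preceq\eta^{3/4}.
\]
\item[(iii)] For such $\theta$, with $e=|\theta-\theta_j^*|_\infty+N^{-3}$,
\[
|\Gamma_j(\theta)-o_j^*|_\infty\preceq e,\qquad
\big|\Theta_{j+1}(\Gamma_j(\theta))-\theta_{j+1}^*\big|_\infty\preceq e/\Lambda+N^{-3}.
\]
\item[(iv)] $|\sfb_j(x;o_j^*)-b(x)|\le C(h_j^\beta+N^{-1/2})$ for $x\in\BB_j$.
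\end{enumerate}
\end{lem}

\begin{proof}
(i) Each coordinate of $D_j$ is an average of weights that involve a bounded number of transitions, all starting in $\BB_1$. By \eqref{eq:tv} and Lemma~\ref{lem:reset}, its means in the two models differ by $\tO(\Lambda^d\eta)=\tO(\eta^{3/4})$. The same is true after multiplication by $g_{j,\theta}(X_{s_j})$, respectively $g^0_{j,\theta}(X_{s_j})$, when $|\theta|_\infty\preceq1$.

Up to $\tO(\Lambda^dN^{-4})$, the calibration coordinates of $o_j^*$ equal $\pi_{j+1}(k_z)$ and $\kappa_{j+1,w}$, multiplied by the common factor $\lambda_j\nu_j(u_{j+1})=1+O(\eta^{3/4})$. This proves the claims on $\Theta_{j+1}$. It also shows that every coordinate of $D_j$ has absolute first moment $\tO(1)$. The $G$-part of $o_j^0$ converges to the Gram matrix of the monomials under the uniform law on the ball of radius $\frac14$, which is invertible. As $h_j/s_j=L^2/h_j$, the claim on $\sfb_j$ follows.

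(ii) Started from $\nu_j$, the process leaves $\frac12\BB_j$ before time $s_j$ with negligible probability. By \eqref{eq:g} and the first moment bound, $|\chi_j(\theta)-1|\preceq e$ and, when this is small, $|\Gamma_j(\theta)-o_j^*|_\infty\preceq e$. The same holds in the reference model. By (i), in both models $e\preceq r_{j-1}=L^{-C_0}r_j$, and the powers of $L$ hidden so far do not depend on $C_0$. A large $C_0$ thus gives the first three claims of (ii), as well as the first claim of (iii). The last claim of (ii) follows from the comparison made in (i).

(iii) A calibration weight ends at a time $t\le Ch_{j+1}^2$ and vanishes unless $X_t\in\BB_{j+1}$. For $x\in\BB_{j+1}$, \eqref{eq:tv} and a comparison of Gaussian laws give
\[
\|P_{s_j-t}(x,\cdot)-P_{s_j}(c_{j+1},\cdot)\|\le C\big(\eta+h_{j+1}/\sqrt{s_j}+t/s_j\big)\preceq1/\Lambda .
\]
Both laws give negligible mass to the complement of $\frac12\BB_j$. Applying their difference to $g_{j,\theta}-1$ yields
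\[
P_{s_j-t}g_{j,\theta}(x)=P_{s_j}g_{j,\theta}(c_{j+1})+\tO(e/\Lambda).
\]
So, up to $\tO(e/\Lambda)$, the calibration coordinates of $\Gamma_j(\theta)$ are those of $o_j^*$ multiplied by one common factor $1+o(1)$. This factor cancels in $\Theta_{j+1}$.

(iv) By Taylor's formula, $b=\vartheta^\top\phi_j+O(h_j^\beta)$ on $\BB_j$ for some matrix $\vartheta$. Since $b$ is Lipschitz,
\[
\EE_x[X_{s_j}-x]=\Delta\sum_{t_m<s_j}\EE_xb(X_{t_m})+O(s_j\sqrt\Delta)\qquad(x\in\tfrac14\BB_j).
\]
The indicators of $\BB_j$ have a negligible effect. Hence $(h_j/s_j)\EE_{\nu_j}v=(\EE_{\nu_j}G)\vartheta+O(h_j^\beta+N^{-1/2})$, and the claim follows.
\end{proof}

\subsection{Replicas from a Single Path}

Let $\Phi$ be a bounded holomorphic function on $\cO_0\times\dots\times\cO_\ell$. We construct an estimator of $\Phi(o^*)$, where $o^*=(o_0^*,\dots,o^*_\ell)$.

Take a path that starts in $\frac12\BB_\ell$ at time $0$. Divide time into consecutive stages $j=\ell,\ell-1,\dots,1$, from the finest level to the coarsest. Stage $j$ consists of $n+1$ resets of level $j$, alternating with $n$ experiments of level $j$. It ends at a deterministic time $T_j\le Ch_j^2$. Let $\mathsf a_j(\theta)$ be the product of its $n+1$ reset weights, and let $D_{j,1},\dots,D_{j,n}$ be the outcomes of its experiments. At level $0$, let $D_{0,1},\dots,D_{0,n}$ come from $n$ independent \emph{auxiliary paths} started from $\nu_0$, and set $\mathsf a_0=1$, $\Gamma_0=o_0^*$ and $\Gamma_0^0=o_0^0$.

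For $k\le n$, the following random linear operator maps a bounded holomorphic function $\Psi$ of $(o_0,\dots,o_j)$ to one of $o_{<j}=(o_0,\dots,o_{j-1})$:
\[
\cS_{j,k}\Psi(o_{<j})=\frac{\mathsf a_j(\theta)}{k!}\,\partial_{o_j}^k\Psi\big(o_{<j},\Gamma_j^0(\theta)\big)\big[D_{j,1}-\Gamma_j^0(\theta),\dots,D_{j,k}-\Gamma_j^0(\theta)\big],\qquad\theta=\Theta_j(o_{j-1}).
\]
For $j=0$ there is no $\theta$, and the result is a number. A multi-index $(k_0,\dots,k_\ell)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\eta^{(k_0+\dots+k_j)/2}\ge h_j^2/N\qquad\text{for }j=0,\dots,\ell .
\end{equation}
Since $h_\ell^2\ge1/N$, this forces $k_0+\dots+k_\ell\le n$. The estimator is
\[
\mathsf H(\Phi)=\sum_{(k_0,\dots,k_\ell)\text{ admissible}}\cS_{0,k_0}\cS_{1,k_1}\cdots\cS_{\ell,k_\ell}\Phi .
\]
It is computed from $\Phi$, the observations and the reference model.

For $0\le i\le\ell$, let $\cM_i$ be the set of $o\in\cO_0\times\dots\times\cO_\ell$ with $o_j=\Gamma_j(\Theta_j(o_{j-1}))$ for all $j\ge i$. For $j=0$ this condition reads $o_0=o_0^*$, so $\cM_0$ is a single point. Write $g_j^o=g_{j,\Theta_j(o_{j-1})}$ for $j\ge1$. Iterating Lemma~\ref{lem:exp}(iii) over at most $J\le C$ levels gives, for $o\in\cM_i$ and $j\ge i\vee1$,
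\begin{equation}\label{eq:contract}
|o_j-o_j^*|_\infty+\sup_{\frac12\BB_j}|g_j^o-1|\preceq
\begin{cases}h_j/h_i,&i\ge1,\\ N^{-3},&i=0.\end{cases}
\end{equation}

\begin{prop}\label{prop:rep}
Let $\Phi$ be random, measurable with respect to the past of the path at time $0$, and independent of the auxiliary paths. Suppose that $\|\Phi\|\le\mm$ and that $\Phi=0$ unless $X_0\in\frac12\BB_\ell$. Put $\bar\Phi(o)=\EE[\Phi(o)\,g_\ell^o(X_0)]$.
\begin{enumerate}
\item[(a)] $|\mathsf H(\Phi)|\preceq\eta^{-1/2}\mm$.
\item[(b)] $|\EE\,\mathsf H(\Phi)-\EE\,\Phi(o^*)|\preceq\mm/N$.
\item[(c)] Suppose that $\sup_{\cM_i}|\bar\Phi|\preceq\mm(h_\ell/h_i)^2$ for all $1\le i\le\ell$. Then, for each such $i$ and each function $Z$ of $(X_t)_{t\ge T_i}$ and of variables independent of the path, with $|Z|\le1$,
\[
|\EE[\mathsf H(\Phi)Z]|\preceq\eta^{-1/2}\mm\,(h_\ell/h_i)^2 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
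By Lemma~\ref{lem:exp}(ii), derivatives are taken at distance at least $r_j/2$ from the boundary of $\cO_j$. Cauchy's estimate bounds a $k$-th derivative in directions of unit norm by $(2k/r_j)^k\|\Psi\|$, whatever the dimension of $\cO_j$. Thus $\|\cS_{j,k}\|\preceq\Lambda^{dk}$. There are at most $C$ admissible multi-indices and $\Lambda^{dn}\le\eta^{-1/2}$, which proves (a).

\emph{Integrating out the stages.} For (b), take $i=0$ and $Z=1$ in what follows. The interior of a closing block in a stage $j\ge i\vee1$ enters $\mathsf H(\Phi)Z$ only through the scalar weight of that block. We may therefore replace $W$ by $u\otimes\pi$ in these blocks, one at a time. There are at most $C$ of them, so by the bounds just proved the expectation changes by $\tO(\eta^{-1/2}\mm N^{-4})$.

After this replacement each reset has kernel $g_{j,\theta}\otimes\nu_j$, so the expectation over stage $j$ factorizes. Each of the $k$ experiments that are used contributes $\chi_j(\theta)(\Gamma_j(\theta)-\Gamma_j^0(\theta))$, and each of the other $n-k$ contributes $\chi_j(\theta)$. The stage ends in the law $\nu_j$, whatever $\theta$ and $k$ are. The first reset contributes $\nu_{j+1}(g_{j,\theta})$ if $j<\ell$. If $j=\ell$, it contributes $g_{\ell,\theta}(X_0)$, which does not depend on $o_\ell$ and turns $\Phi$ into $\bar\Phi$.

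The operators of the coarser stages are given by Cauchy integrals, so they commute with this integration. Hence integrating out the stages $\ell,\dots,i$ in this order replaces $\Phi$ by $\bar\Phi$, and replaces $\cS_{j,k}$ for $j\ge i$ by
\[
\bar\cS_{j,k}\Psi(o_{<j})=\frac{\zeta_j(\theta)}{k!}\,\partial^k_{o_j}\Psi\big(o_{<j},\Gamma_j^0(\theta)\big)\big[(\Gamma_j(\theta)-\Gamma_j^0(\theta))^{\otimes k}\big].
\]
Here $\zeta_0=1$, $\zeta_\ell=\chi_\ell^n$, and $\zeta_j(\theta)=\nu_{j+1}(g_{j,\theta})\chi_j(\theta)^n$ for $0<j<\ell$. This formula makes sense for all $k\ge0$. Lemma~\ref{lem:exp} and Cauchy's estimate on a complex line give
\begin{equation}\label{eq:Sbar}
\|\bar\cS_{j,k}\|\le2\eta^{2k/3},\qquad\sum_{k\ge0}\bar\cS_{j,k}\Psi(o_{<j})=\zeta_j(\theta)\,\Psi\big(o_{<j},\Gamma_j(\theta)\big).
\end{equation}

\emph{Truncation.} Let $\Phi_{\ell+1}=\bar\Phi$ and $\Phi_j=\sum_{k\ge0}\bar\cS_{j,k}\Phi_{j+1}$. By \eqref{eq:Sbar}, $\Phi_j(o_{<j})$ is the value of $\zeta_j\cdots\zeta_\ell\,\bar\Phi$ at the point of $\cM_j$ that extends $o_{<j}$. In particular $\|\Phi_j\|\le C\mm$.

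Fix $k_0,\dots,k_{i-1}$ satisfying \eqref{eq:adm} for $j<i$. Let $\Phi_i'$ be the sum of $\bar\cS_{i,k_i}\cdots\bar\cS_{\ell,k_\ell}\bar\Phi$ over the admissible continuations. We sort the other continuations by the first level $j\ge i$ at which \eqref{eq:adm} fails. At that level $\eta^{(k_i+\dots+k_j)/2}<\rho_j$, where
\[
\rho_j=(h_j/h_{i-1})^2\quad\text{if }i\ge1,\qquad\rho_j=1/N\quad\text{if }i=0 .
\]
The indices after level $j$ are unrestricted, and summing over them gives $\Phi_{j+1}$. Writing $\eta^{2k/3}=\eta^{k/2}\eta^{k/6}$ in \eqref{eq:Sbar} and summing the geometric series, we obtain
\begin{equation}\label{eq:trunc}
\|\Phi_i'-\Phi_i\|\le C\sum_{j=i}^\ell\rho_j\|\Phi_{j+1}\| .
\end{equation}

\emph{Proof of (b).} Up to the replacement error, $\EE\,\mathsf H(\Phi)=\Phi_0'=\Phi_0+O(\mm/N)$. At the point $o$ of $\cM_0$, \eqref{eq:contract} shows that $o-o^*$, $\zeta_j-1$ and $g_\ell^o-1$ (on $\frac12\BB_\ell$) are all $\tO(N^{-3})$. Near $o^*$, the function $\Phi$ has Lipschitz constant $\tO(\mm)$ by Cauchy's estimate. Hence $\Phi_0=\EE\,\Phi(o^*)+\tO(\mm N^{-3})$.

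\emph{Proof of (c).} By hypothesis, $\|\Phi_i\|\preceq\mm(h_\ell/h_i)^2$ and $\|\Phi_{j+1}\|\preceq\mm\Lambda^2(h_\ell/h_j)^2$ for $i\le j\le\ell$. Since $h_{i-1}\ge\Lambda h_i$, \eqref{eq:trunc} gives $\|\Phi_i'\|\preceq\mm(h_\ell/h_i)^2$. It remains to apply $\cS_{0,k_0}\cdots\cS_{i-1,k_{i-1}}$, whose norm is $\tO(\eta^{-1/2})$, to multiply by $Z$, and to sum over $k_0,\dots,k_{i-1}$. The law of the auxiliary paths is not used in this part.
\end{proof}

\subsection{The Estimator and Its Risk}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: reduction.} Let $F$ be smooth. Replacing $F(x,\cdot)$ by its Taylor polynomial of degree $d+4$ at $\hat b(x)$ changes $\cJ_F$ by $O(1/N)$. As $\alpha_{d+4}>\beta/(2\beta+2)$, the second assertion follows from the first.

Put $Y_m=(X_{t_{m+1}}-X_{t_m})/\Delta$. On $\{X_{t_m}\in[0,1]^d\}$, its conditional mean given the past is $b(X_{t_m})+O(N^{-1/2})$. Terms of degree $0$ or $1$ are therefore estimated with error $O(N^{-1/2})$ by sample means. Since $\alpha_p$ decreases in $p$, we may assume that $F(x,y)=Q(x)[y,\dots,y]$, where $Q(x)$ is a bounded symmetric $p$-linear form that vanishes outside $[0,1]^d$. Put $\delta=N^{-\alpha_p}$.

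\emph{Step 2: multiscale expansion.} For a grid time $t<T$, let $c_j(t)$ be the position of the path at time $s_j\lfloor t/s_j\rfloor$. By Lemma~\ref{lem:basic} and the strong Markov property, the following holds outside an event of negligible probability: if $X_t\in[0,1]^d$, then $c_1(t),\dots,c_J(t)$ is a chain and $X_t\in\frac18\BB_j$ for all $j$. We use this chain at time $t$. The function $\sfb_j(\cdot\,;o_j^*)$ depends only on $c_1$ and $c_j$, so it is unchanged if the chain is cut at a level $\ell\ge j$.

Let $\sfb_0=0$ and $\sfd_j=\sfb_j(x;o_j)-\sfb_{j-1}(x;o_{j-1})$. For $\mathbf i=(i_1\le\dots\le i_{p-1})$ in $\{1,\dots,J\}$, write $\ell=i_{p-1}$ and $H=h_{i_1}\cdots h_{i_{p-1}}$, and set
\[
F_{\mathbf i}(x,y;o)=Q(x)\big[\sfd_{i_1},\dots,\sfd_{i_{p-1}},\ e_{\mathbf i}\sfd_\ell+e'_{\mathbf i}(y-\sfb_\ell)\big].
\]
Here $e_{\mathbf i}$ and $e_{\mathbf i}'$ are the numbers of distinct orderings of $(\mathbf i,\ell)$ and of $(\mathbf i,\ell+1)$. Insert $b=\sfd_1+\dots+\sfd_J+(b-\sfb_J)$ in each argument of $Q$, and group the terms by their $p-1$ smallest indices. By Lemma~\ref{lem:exp}(iv), at $x=X_t$,
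\[
F(x,b(x))=\sum_{\mathbf i}F_{\mathbf i}(x,b(x);o^*)+\tO(1/N),\qquad
|F_{\mathbf i}(x,b(x);o^*)|\le C\big(\eta^{-3p\beta}(Hh_\ell)^\beta+N^{-1/2}\big).
\]
We discard all $\mathbf i$ with $Hh_\ell<\delta^{1/\beta}$, at a total cost $O(\eta^{-3p\beta}\delta)$. Fix one of the remaining $\mathbf i$, of which there are at most $C$. Since $h_\ell\le H^{1/(p-1)}$, the definition \eqref{eq:alpha} gives
\begin{equation}\label{eq:H}
(Hh_\ell)^{-1}\le\sqrt N,\qquad H^{-1}\le\delta^{-(p-1)/(p\beta)}=\delta\sqrt N .
\end{equation}

\emph{Step 3: the statistic.} Split the unused paths into independent units. A unit consists of one main path and $n$ groups of $\lceil L^2h_1^{-d}\rceil$ further paths. There are at least $N\eta^{3d}L^{-3}$ units.

For each multiple $t<T$ of $s_\ell$, take the points $c_1(t),\dots,c_\ell(t)$ of the main path. They stay the same throughout $[t,t+s_\ell)$. Put
\[
\Phi^t(o)=\frac\Delta{s_\ell}\sum_{t\le t_m<(t+s_\ell)\wedge T}F_{\mathbf i}(X_{t_m},Y_m;o),\qquad\mm=\frac{L^{C_1}}{Hh_\ell}.
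\]
Let $\Omega_t$ be the event that these points form a chain, that $X_{t_m}\in\frac18\BB_\ell$ for $t\le t_m\le t+s_\ell$, and that $\|\Phi^t\|\le\mm$.

Given a chain, $\Omega_t$ fails with negligible conditional probability if $C_1$ is large. Indeed, on $\BB_\ell$ the tensor $\sfd_{i_1}\otimes\dots\otimes\sfd_{i_{p-1}}$ is a polynomial of bounded degree in $(x-c_\ell)/h_\ell$, with coefficients $\tO(1/H)$ uniformly in $o$. Also $|\sfd_\ell|+|\sfb_\ell|\preceq1/h_\ell$. So it suffices to control a bounded number of sums $s_\ell^{-1}\sum_m\psi(X_{t_m})(X_{t_{m+1}}-X_{t_m})$ with $\psi$ bounded. By the exponential martingale inequality, each is at most $CL/\sqrt{s_\ell}=CL^2/h_\ell$ outside an event of negligible probability.

Let $\xi_t$ be the real part of $\mathsf H(\one_{\Omega_t}\Phi^t)$, computed on the main path from time $t+s_\ell$ onwards. As auxiliary paths, we take the first path of each group that lies in $\BB_1$ at time $t_\circ$, followed from that time. If some group has no such path, we set $\xi_t=0$. By Lemma~\ref{lem:basic} this has negligible probability. Otherwise, given the main path, the auxiliary paths are independent and start from the law $\nu_0$ of $X_{t_\circ}$ conditioned on $\BB_1$. All the observation times used are at most $T+Ch_1^2\le T'$.

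The unit returns $\Xi_{\mathbf i}=(s_\ell/T)\sum_t\xi_t$. Apply Proposition~\ref{prop:rep}(b) conditionally on the past at time $t$. With \eqref{eq:H} and the conditional mean of $Y_m$, this gives
\begin{equation}\label{eq:bias}
\EE\,\Xi_{\mathbf i}=\frac1M\sum_{m<M}\EE\,F_{\mathbf i}\big(X_{t_m},b(X_{t_m});o^*\big)+\tO(N^{-1/2}),
\end{equation}
where $F_{\mathbf i}$ is read as zero if the points do not form a chain.

\emph{Step 4: variance.} We check the hypothesis of Proposition~\ref{prop:rep}(c), again given the past at time $t$. Fix $1\le i\le\ell$ and $o\in\cM_i$. By Lemma~\ref{lem:exp} and \eqref{eq:contract}, $|\sfb_j|\preceq1/h_i$ for all $j\le\ell$. We use this for $\sfd_\ell$, and the bound $|\sfd_j|\preceq1/h_j$ for the other factors. The first $p-1$ arguments of $Q$ then have product $\tO(h_\ell/(Hh_i))$.

Split $Y_m$ into its drift part and its martingale part. Without the martingale part, the last argument of $Q$ is $\tO(1/h_i)$ in $L^2$. The martingale part contributes to $\Phi^t(o)$ a centred variable with $L^2$ norm $\tO(h_\ell/(Hh_i))\cdot\tO(1/h_\ell)$. In $\bar\Phi(o)$ this variable is multiplied by $\one_{\Omega_t}g_\ell^o(X_{t+s_\ell})$, which by \eqref{eq:contract} is $1+\tO(h_\ell/h_i)$ in $L^2$. Both parts therefore satisfy the required bound:
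\[
|\bar\Phi(o)|\preceq\frac{h_\ell}{Hh_i^2}\le\mm\,(h_\ell/h_i)^2 .
\]

Now let $t<t'$ be multiples of $s_\ell$. The variable $\xi_{t'}$ depends on the main path only through its positions at the times $t_j'=s_j\lfloor t'/s_j\rfloor$, $j\le\ell$, and its course after $t'=t_\ell'$. Let $\tau$ be the smallest positive number among the $t_j'-t$. If $s_\ell+T_i\le\tau$, then Proposition~\ref{prop:rep}(c) applies to $\xi_t$, with $Z$ a multiple of $\xi_{t'}$ times the indicator that the auxiliary paths for $\xi_t$ exist. The smallest such $i$ satisfies $\tau\le Ch_{i-1}^2\le C\eta^{-6}h_i^2$. If there is no such $i$, then $\tau\le Ch_\ell^2$ and we use (a) alone. In both cases
\[
|\EE\,\xi_t\xi_{t'}|\preceq\eta^{-7}\mm^2h_\ell^2/\tau .
\]
For fixed $t'$, each positive multiple of $s_\ell$ occurs as $\tau$ at most $\ell$ times, so $\sum_{t<t'}h_\ell^2/\tau\preceq1$. Adding the diagonal terms, we get
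\[
\EE\,\Xi_{\mathbf i}^2\preceq s_\ell\,\eta^{-7}\mm^2\preceq\eta^{-7}H^{-2}\le\eta^{-7}\delta^2N .
\]

\emph{Step 5: conclusion.} Let $\widehat\cJ$ be the average over the units of $\sum_{\mathbf i}\Xi_{\mathbf i}$, where the sum runs over the retained indices. Step 2, \eqref{eq:bias} and Step 4 give
\[
\EE|\widehat\cJ-\cJ_F|\preceq\big(\eta^{-3p\beta}+\eta^{-(7+3d)/2}\big)\,\delta .
\]
This is at most $CN^{-\alpha_p+\epsilon}$ when $\gamma$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:upper} to \eqref{eq:risk}, with $p=2$ and $\epsilon/2$, and use Markov's inequality. On $(0,1)^d\times\RR^d$, the form $D_y^2F$ is constant and nonzero. Optimality thus follows from Theorem~\ref{thm:lower}, whose proof gives a lower bound in probability.
\end{proof}

\appendix
\section{Detailed Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
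By Girsanov's theorem and Pinsker's inequality, removing the drift changes $P_t(x,\cdot)$ by at most $C\sqrt t$. The matrix $a$ is bounded, uniformly elliptic and $\frac12$-H\"older. The parametrix construction \citep[Chapters 1 and 9]{Fr} then shows that the driftless transition density from $x$ to $y$ differs from the $\mathcal N(0,ta(y))$ density at $y-x$ by at most $Ct^{1/4-d/2}e^{-c|x-y|^2/t}$. Replacing $a(y)$ by $a(x)$ causes an error of the same form. Integrating in $y$ gives the first bound.

The second bound is the exponential martingale inequality, since $b$ is bounded on $[-2,3]^d$.

By \citet[Theorem 1.2]{MPZ}, for $t\le T'$ the transition density is bounded above and below by expressions of the form $C't^{-d/2}\exp(-c'|y-\varphi_t(x)|^2/t)$. Here $\varphi_t$ is the flow of $b$, and the constants are uniform under Assumption~\ref{as:model}. Together with $\PP(|X_0|^2\le2K)\ge\frac12$, this gives the last two claims.
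\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $r=N^{-1/(d+5)}$, and let $\tau\in[r^2,2r^2]$ be a multiple of $\Delta$. Partition $[-1,2]^d$ into cubes with side of order $r$. For each path let $U=X_{t_\circ+\tau}-X_{t_\circ}$, replaced by $0$ if $|U|>L\sqrt\tau$. On each cube, let $\hat b$ and $\hat a$ be the averages of $U/\tau$ and $UU^\top/\tau$ over the paths that lie in the cube at time $t_\circ$.

Given the positions at time $t_\circ$, the biases are $O(r)$. Outside an event of negligible probability, every cube receives at least $cNr^d$ paths, and Hoeffding's inequality bounds all fluctuations by $CL^3r^{-1}(Nr^d)^{-1/2}=o(r)$. Finally, project $\hat a$ onto the convex set of symmetric matrices with spectrum in $[K^{-1},K]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The hypotheses.} Let $Q(y)=D_y^pF(x_*,y_*)[y,\dots,y]$. We first find a smooth, compactly supported, divergence-free field $\Psi$ with $\int Q(\Psi)\ne0$. Choose orthonormal coordinates with $Q(e_1)\ne0$. Let $\Psi=(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ with
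\[
\psi(x)=\psi_1(x_1/\varrho,x_3,\dots,x_d)\,\psi_2(x_2).
\]
Here $\psi_1\ge0$ is a nonzero test function, and $\psi_2$ is a test function with $\int(\psi_2')^p\ne0$, which exists because $p\ge2$. As $\varrho\to\infty$, $\varrho^{-1}\int Q(\Psi)$ tends to $Q(e_1)\int\psi_1^p\int(\psi_2')^p\ne0$. We fix a large $\varrho$.

Let $\sigma=I$ and $b_0(x)=y_*-(x-x_*)/2$. Let $X_0$ have the invariant density $\varpi$, that of $\mathcal N(x_*+2y_*,I)$. Put
\[
h=N^{-1/(2p\beta+2p-2)},\qquad\varepsilon=\delta_0h^\beta,\qquad f_k(x)=\frac{\varepsilon}{\varpi(x)}\Psi\Big(\frac{x-x_k}h\Big),
\]
where $\delta_0>0$ is a small constant. We take of order $h^{-d}$ points $x_k$, such that the $f_k$ have disjoint supports in a small fixed neighbourhood of $x_*$. For $\omega_k\in[0,1]$, the drift $b_\omega=b_0+\sum_k\omega_kf_k$ satisfies Assumption~\ref{as:model} if $K$ is large. Since $\operatorname{div}(\varpi f_k)=0$, the density $\varpi$ remains invariant. Hence
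\[
\cJ_F=\int F(x,b_\omega(x))\,\varpi(x)\,\dd x .
\]

For $r\in\{0,1\}$, let $\mu_r$ give mass $2^{1-p}\binom pi$ to the point $i/p$, for each $0\le i\le p$ with $i\equiv r\pmod2$. These two probabilities have the same moments up to order $p-1$ and different moments of order $p$. Under prior $r$, the $\omega_k$ are independent with law $\mu_r$.

Expand $F(x,\cdot)$ to order $p$ at $b_0(x)$, and use the continuity of $D_y^pF$ at $(x_*,y_*)$. The two prior means of $\cJ_F$ differ by at least $c\varepsilon^p$. Under either prior, $\cJ_F$ is a constant plus a sum of independent terms of size $O(\varepsilon h^d)$. Its standard deviation is thus $O(\varepsilon h^{d/2})$, which is $o(\varepsilon^p)$ because $d/2>(p-1)\beta$.

\emph{The divergence.} Let $\mathbb Q_r$ be the law of the data under prior $r$. Read the $N$ paths one after another, and accumulate along them the processes
\[
A_k=\int f_k(X)\cdot(\dd X-b_0(X)\,\dd t),\qquad V_k=\int|f_k(X)|^2\,\dd t .
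\]
Since the supports are disjoint, the density of $\mathbb Q_r$ with respect to the law under $b_0$ is the terminal value of $\prod_kZ_r(A_k,V_k)$, where
\[
Z_r(A,V)=\int e^{\omega A-\omega^2V/2}\,\mu_r(\dd\omega).
\]
By It\^o's formula, this process is the stochastic exponential of $\sum_k\int m_r(A_k,V_k)\,\dd A_k$, with $m_r=\partial_A\log Z_r\in[0,1]$. Girsanov's theorem gives
\[
\mathrm{KL}(\mathbb Q_0,\mathbb Q_1)=\frac12\sum_k\EE_{\mathbb Q_0}\int(m_0-m_1)^2(A_k,V_k)\,\dd V_k .
\]
If $|A|+\sqrt V\le1$, we expand the exponential in powers of $\omega$ and use the matching moments. This gives $|m_0-m_1|\le C(|A|+\sqrt V)^{p-1}$. The same bound is trivial otherwise.

Given $\omega$, we have $A_k=\omega_kV_k+U_k$, where $U_k$ is a continuous martingale with bracket $V_k$. As $|m_0-m_1|\le1$, the bound stays true with $U_k$ in place of $A_k$. The H\"older and Burkholder--Davis--Gundy inequalities now give
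\[
\mathrm{KL}(\mathbb Q_0,\mathbb Q_1)\le C\sum_k\sup_\omega\EE_\omega\bar V_k^{\,p},
\]
where $\bar V_k$ is the terminal value of $V_k$.

Let $\tau_k$ be the time that one path spends in the support of $f_k$. By stationarity, $\EE\tau_k\le Ch^d$. By Lemma~\ref{lem:basic} and $d\ge3$, from any starting point,
\[
\EE_x\tau_k\le C\int_0^{T'}(1\wedge h^dt^{-d/2})\,\dd t\le Ch^2 .
\]
The Markov property then gives $\EE\tau_k^i\le Ch^{d+2(i-1)}$ for $1\le i\le p$. Now $\bar V_k$ is at most $C\varepsilon^2$ times a sum of $N$ independent copies of $\tau_k$. Expanding the $p$-th power, we get
\[
\EE_\omega\bar V_k^{\,p}\le C\varepsilon^{2p}\sum_{i=1}^p(Nh^d)^ih^{2(p-i)}\le C\varepsilon^{2p}Nh^{d+2p-2},
\]
because $d\ge2p(\beta+1)$ means $Nh^{d-2}\le1$. Therefore
\[
\mathrm{KL}(\mathbb Q_0,\mathbb Q_1)\le C\delta_0^{2p}Nh^{2p\beta+2p-2}=C\delta_0^{2p}.
\]

For small $\delta_0$, Pinsker's inequality shows that the two error probabilities of any test between $\mathbb Q_0$ and $\mathbb Q_1$ sum to at least $\frac12$. Apply this to the test that selects the prior mean closest to $\widehat\cJ$. For some $\omega$, we obtain
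\[
\PP_\omega\big(|\widehat\cJ-\cJ_F|\ge c\varepsilon^p\big)\ge\tfrac14-o(1).
\]
Since $\varepsilon^p=\delta_0^pN^{-\alpha_p}$, the theorem follows.
\end{proof}

\end{document}
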